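# Lower Bounds for Arbitrarily Damped Newton Algorithms for Total-Variation Minimization and Minimum-Surface Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tai, Winther, Zhang and Zheng showed that the linear systems of a Newton algorithm for the regularized Rudin–Osher–Fatemi model can be preconditioned uniformly in the mesh size $h$ and the regularization parameter $\beta$. We prove that no choice of step lengths extends this uniformity to the number of Newton steps. We use uniform meshes and exact linear solves, and start from the interpolated data.

In one dimension, every nonconstant $C^1$ signal requires order $\min\{h^{-1},\beta^{-1/2}\}$ steps, up to a logarithm, to reach a fixed small error, for all step lengths in $[0,1]$. For $C^2$ signals with positive slope and $h\le c\sqrt\beta$, an explicit damping needs $O(\beta^{-1/2})$ steps, so the exponent of $\beta$ is sharp. In dimensions up to three, an affine image gives the same lower bound up to a factor $\log(1/h)$. For the minimum-surface problem, one continuous image with a $C^2$ solution requires order $h^{-1/3}/\log^3(1/h)$ steps to reach a fixed $H^1$ error, even if both model parameters are varied freely in $(0,1]$ during the iteration.

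## 1. Introduction

Let $f$ be an image on $\Omega=(0,1)^d$, $d=1,2,3$, and consider the minimization of
$$
E_{\alpha,\beta}(v)=\alpha\int_\Omega\sqrt{|\nabla v|^2+\beta}\,{\rm d}x+\frac12\int_\Omega(v-f)^2\,{\rm d}x. \tag{1.1}
$$
For $\beta=0$ this is the ROF model of Rudin, Osher and Fatemi [12]. A small $\beta>0$ gives its usual regularization, and $\beta=1$ gives the minimum-surface model.

Tai, Winther, Zhang and Zheng [13] discretize (1.1) by mixed finite elements and apply a damped Newton algorithm. They prove that a block diagonal preconditioner gives a condition number independent of $h$, $\alpha$, $\beta$ and the iterate. Their goal is a solver that works uniformly for $\beta\in(0,1]$, and this also requires a uniform number of Newton steps. They study that number experimentally, with a backtracking line search. Their initial guesses are zero, the interpolant $I_hf$, and $I_hf$ improved by five Picard steps.

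Newton's method for (1.1) is known to have a small domain of convergence. Chan, Zhou and Chan [5] and Melara and Kearsley [10] estimate this domain. The difficulty has motivated continuation [5] and other linearizations, from the Chan–Golub–Mulet method [4] to the recent semismooth method of Bartels and Kaltenbach [3]. Such estimates are sufficient conditions for convergence and do not limit what good damping can achieve.

Two other lines of work are close to ours. For obstacle problems, Papadopoulos and Hintermüller [11] study the growth of active set iteration counts under mesh refinement. Oracle lower bounds for second-order methods [2] use specially built functions that reveal one coordinate per step. We know of no earlier lower bound for (1.1) that holds for all step lengths.

The purpose of this paper is to prove such bounds. Where an iterate has slope $L\ge1$, the Newton operator has a diffusion coefficient of at most $\beta/L^3$ across level sets. A correction therefore decays in that direction on the length scale $h+\sqrt{\beta/L^3}$. The flat parts of the minimizer must be built by a front that advances about this far per step. We show that this remains true however irregular the iterates become behind the front.

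Starting from $I_hf$, we obtain the following results.

* For $f=x_1$ and fixed $\alpha\le1/8$, halving the $L^2$ error takes at least $c\min\{h^{-1},\beta^{-1/2}\}/\log(1/h)$ steps (Theorem 4.1). Levenberg–Marquardt shifts and combinations of earlier corrections are allowed, provided coefficients and iterates are bounded by a power of $1/h$.
* For suitable bounded images, about $h^{-1/3}$ steps are needed even when $\beta=1$. Continuation in $(\alpha,\beta)\in(0,1]^2$ does not help (Theorem 4.2).
* In one dimension, a bound of the first kind holds for *every* nonconstant $C^1$ signal and all step lengths in $[0,1]$. If $f'>0$, it survives any fixed number of initial Picard steps (Theorem 5.1).
* For $f\in C^2[0,1]$ with $f'>0$ and $h\le c\sqrt\beta$, the best damping needs order $\beta^{-1/2}$ steps, up to a factor $\log(1/\beta)$ (Theorem 6.1).

These results are consistent with the theorems of [13], which concern one linear system at a time. The obstruction lies in the Newton linearization. Indeed, a first-order method with one constant-coefficient elliptic solve per step reaches a fixed accuracy for the ROF model in a number of steps independent of the grid [9].

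Section 2 recalls the algorithm. Section 3 proves the propagation estimate, and Section 4 applies it to images. Sections 5 and 6 contain the lower and upper bounds for signals, and Section 7 concludes.

## 2. The discrete model and Newton algorithm

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm. Throughout, $0<\alpha,\beta\le1$ and $f$ is continuous on $\overline\Omega$. The constants $c,C>0$ never depend on $h$, $\beta$, the step number or the step lengths. The notation $A\asymp B$ means $cB\le A\le CB$. Put
$$
|p|_\beta=\sqrt{|p|^2+\beta},\qquad \sigma(p)=\frac{p}{|p|_\beta},\qquad H(p)=D\sigma(p)=\frac1{|p|_\beta}\Big(I-\frac{pp^t}{|p|_\beta^2}\Big).
$$

Divide $\Omega$ into cubes of side $h=1/N$, and each cube into the $d!$ simplices of the standard Kuhn triangulation. Every simplex lies between two consecutive planes $x_1=jh$ and has one edge parallel to each axis. Let $U_h$ be the space of continuous piecewise linear functions, with nodal basis $\{\varphi_i\}$. Let $u_h$ minimize $E=E_{\alpha,\beta}$ over $U_h$.

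The algorithm of [13] carries $u^n\in U_h$ and two piecewise constant fields $p^n,\lambda^n$. It solves
$$
\begin{aligned}
\alpha H(p^n)\delta p^n-\delta\lambda^n&=\lambda^n-\alpha\sigma(p^n),\\
\langle\delta u^n,v\rangle+\langle\delta\lambda^n,\nabla v\rangle&=\langle f-u^n,v\rangle-\langle\lambda^n,\nabla v\rangle\qquad\forall v\in U_h,\\
\nabla\delta u^n-\delta p^n&=p^n-\nabla u^n,
\end{aligned}
$$
and adds $\theta_n$ times the correction to each variable. All three initializations in [13] satisfy $p^0=\nabla u^0$, and then $p^n=\nabla u^n$ for all $n$. Eliminating $\lambda^n+\delta\lambda^n$ gives
$$
E''(u^n)\,\delta u^n=-E'(u^n),\qquad u^{n+1}=u^n+\theta_n\delta u^n. \tag{2.1}
$$
Thus the multiplier affects $u^n$ only through the choice of the step lengths, and it suffices to study (2.1).

**Lemma 2.1 (Boundedness).** *If all $\theta_n\in[0,1]$, then $\|u^n\|\le\max\{\|u^0\|,\|f\|+C/h\}$.*

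*Proof.* Let $w=u^n+\delta u^n$ and $p=\nabla u^n$. Since $\sigma(p)-H(p)p=|\sigma(p)|^2\sigma(p)$, we have
$$
\langle w-f,v\rangle+\alpha\big\langle H(p)\nabla w+|\sigma(p)|^2\sigma(p),\nabla v\big\rangle=0\qquad\forall v\in U_h. \tag{2.2}
$$
Take $v=w$. The bound $|\sigma|\le1$ and the inverse inequality give $\|w\|\le\|f\|+C/h$. The next iterate is a convex combination of $u^n$ and $w$. ∎

Let $u^*$ be the ROF minimizer. If $f$ depends only on $x_1$, so does $u^*$, because averaging over the other variables does not increase the energy. It is then characterized by the taut string conditions [8]: the function $\Lambda(x)=\int_0^x(u^*-f)$ satisfies
$$
|\Lambda|\le\alpha,\qquad\Lambda(1)=0,\qquad\Lambda=\pm\alpha\ \text{ on the support of }(Du^*)^{\pm}. \tag{2.3}
$$
In this case nodal interpolation does not increase the variation of $u^*$ and changes $u^*$ by $O(h)$ in $L^1$. Strong convexity therefore gives
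$$
\tfrac12\|u_h-u^*\|^2\le E_{\alpha,0}(u_h)-E_{\alpha,0}(u^*)\le E_{\alpha,\beta}(I_hu^*)-E_{\alpha,0}(u^*)\le C(h+\sqrt\beta). \tag{2.4}
$$

## 3. Finite speed of propagation

The estimate of this section holds for a class much wider than (2.1). Fix $\nu\ge2$ and $\bar\beta\in(0,1]$. A *Newton-type sequence* starts from $u^0=I_hf$ and satisfies
$$
\big(E''_{\alpha_n,\beta_n}(u^n)+\tau_nI\big)\delta u^n=-E'_{\alpha_n,\beta_n}(u^n),\qquad u^{n+1}=u^n+\sum_{j=0}^n\theta_{nj}\,\delta u^j, \tag{3.1}
$$
where $I$ represents the $L^2$ inner product and
$$
0<\alpha_n\le1,\quad0<\beta_n\le\bar\beta,\quad\tau_n\ge0,\quad\sum_{j}|\theta_{nj}|\le h^{-\nu},\quad\|u^n\|\le h^{-\nu}. \tag{3.2}
$$
All parameters may be chosen with knowledge of the solution. By Lemma 2.1, the class contains (2.1) with any $\theta_n\in[0,1]$ when $\beta\le\bar\beta$, $|f|\le1$ and $h$ is small.

Assume that $|f|\le1$, that $(x_0-r,x_0+r)\subset(0,1)$, and that
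$$
\nabla f=Le_1\quad\text{on }\{\rho>0\},\qquad\rho(x)=r-|x_1-x_0|,\qquad L\ge1. \tag{3.3}
$$
Set $\ell=h+\sqrt{\bar\beta/L^3}$.

We use exponential weights in the manner of Combes and Thomas [6]; see also [7]. Let $\rho_i$ and $v_i$ denote nodal values. For $s\ge0$ define
$$
\psi_i=\kappa(\rho_i-s)_+/\ell,\qquad\|v\|_s^2=h^d\sum_ie^{2\psi_i}v_i^2,
$$
where $\kappa\in(0,1]$ is an absolute constant fixed in the next proof. These norms decrease with $s$. The weight is constant behind the front, so nothing needs to be known about the Hessian there except positivity.

**Lemma 3.1 (Weighted bound for one correction).** *Let $h\le1/2$, $s\ge h$ and $e=u^n-I_hf$. Suppose that $|\nabla e|\le h^2$ on every simplex that meets $\{\rho>s\}$. Then*
$$
\|\delta u^n\|_s\le Ch^{-2}\big(1+\|e\|_s\big),
$$
*with an absolute constant $C$.*

*Proof.* Call the simplices in the hypothesis good. They lie in $\{\rho>0\}$, so $I_hf=f$ on them. In this proof $\sigma$ and $H$ are formed with $\beta_n$.

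Write the linear system in (3.1) as $Ax=b$ in the nodal basis, and put $y_i=e^{\psi_i}x_i$. By symmetry of $A$,
$$
\sum_iy_ie^{\psi_i}b_i=y^tAy+\sum_{i,j}A_{ij}\big(\cosh(\psi_i-\psi_j)-1\big)y_iy_j. \tag{3.4}
$$
The mass term gives $y^tAy\ge c(1+\tau_n)h^d\sum_i y_i^2$.

Consider neighboring nodes with $\psi_i\ne\psi_j$. Their first coordinates differ, and every simplex containing both is good. Since $|DH(p)|\le C$ for $|p|\ge1/2$, on such a simplex
$$
H(\nabla u^n)=H(Le_1)+O(h^2).
$$
The matrix $H(Le_1)$ is diagonal, and its first entry is at most $\bar\beta/L^3$. On a Kuhn simplex, $\partial_kv$ is the difference quotient along the edge parallel to $e_k$. Hence $\partial_k\varphi_i\,\partial_k\varphi_j=0$ for $k\ge2$. It follows that
$$
|A_{ij}|\le Ch^d\big(1+\tau_n+\bar\beta L^{-3}h^{-2}\big)\le C(1+\tau_n)h^{d-2}\ell^2.
$$
Also $\cosh(\psi_i-\psi_j)-1\le\kappa^2h^2/\ell^2$. The last sum in (3.4) is thus at most $C\kappa^2(1+\tau_n)h^d\sum_i y_i^2$ in modulus. We fix $\kappa$ so small that the right-hand side of (3.4) is at least $c\|\delta u^n\|_s^2$.

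Next we bound $b$. If $\psi_i>0$, the support of $\varphi_i$ consists of good simplices, and $\int_\Omega\partial_1\varphi_i=0$. Since $\sigma(Le_1)$ is parallel to $e_1$,
$$
b_i=-\langle e,\varphi_i\rangle-\alpha_n\langle\sigma(Le_1+\nabla e)-\sigma(Le_1),\nabla\varphi_i\rangle .
$$
Therefore $|b_i|\le Ch^{d-2}\max_{j\sim i}|e_j|$, where $j$ runs over $i$ and its neighbors. If $\psi_i=0$, the bounds $|\sigma|\le1$ and $|f|\le1$ give $|b_i|\le Ch^{d-1}(1+\max_{j\sim i}|e_j|)$. Neighboring weights are comparable, so in both cases
$$
e^{\psi_i}|b_i|\le Ch^{d-2}\big(1+\max_{j\sim i}e^{\psi_j}|e_j|\big).
$$
By the Cauchy–Schwarz inequality, the left-hand side of (3.4) is at most $Ch^{-2}\|\delta u^n\|_s(1+\|e\|_s)$. ∎

**Theorem 3.1.** *There are $K,h_0>0$, depending only on $\nu$, with the following property. If $|f|\le1$, (3.3) holds and $h\le h_0$, then every Newton-type sequence satisfies*
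$$
|u^n-f|+|\nabla(u^n-f)|\le h^2\qquad\text{on }\{\rho>K(n+1)\,\ell\log(1/h)\}.
$$

*Proof.* Put
$$
m=\nu+6,\qquad w=h+m\kappa^{-1}\ell\log(1/h),\qquad s_n=2nw,\qquad e^n=u^n-I_hf .
$$
When $s$ increases by $w$, each weight either becomes $1$ or is multiplied by at most $h^m$. Hence
$$
\|v\|_{s+w}\le C\|v\|+h^m\|v\|_s. \tag{3.5}
$$

We show by induction that $\|e^n\|_{s_n}\le h^{-\nu-1}$. This is clear for $e^0=0$. Suppose that it holds up to index $n$.

At nodes with $\rho_i>s_n+w-h$ the weight is at least $h^{-m}$, so
$$
|e_i^n|\le h^{m-d/2-\nu-1}\le h^{7/2}.
$$
For small $h$ this implies
$$
|e^n|+|\nabla e^n|\le h^2\quad\text{on every simplex meeting }\{\rho>s_n+w\}. \tag{3.6}
$$
Lemma 3.1 gives $\|\delta u^n\|_{s_n+w}\le Ch^{-\nu-3}$. The earlier corrections obey the same bound, because the norms decrease with $s$. By (3.1) and (3.2), $\|e^{n+1}\|_{s_n+w}\le Ch^{-2\nu-3}$. Now (3.5) and (3.2) yield
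$$
\|e^{n+1}\|_{s_{n+1}}\le Ch^{-\nu}+Ch^{3-\nu}\le h^{-\nu-1}.
$$
This completes the induction, and (3.6) is the assertion. ∎

## 4. Lower bounds for images

In this section $d\in\{1,2,3\}$, and constants may depend on $\alpha$ and $\nu$.

**Theorem 4.1.** *Let $f=x_1$ and $0<\alpha\le1/8$. There is $c>0$ such that, for $h,\beta\le c$, every Newton-type sequence with $\bar\beta=\beta$ satisfies*
$$
\|u^n-u_h\|\ge\tfrac12\|u^0-u_h\|\ge c\qquad\text{for all }n\le\frac{c\,\min\{h^{-1},\beta^{-1/2}\}}{\log(1/h)} .
$$

*Proof.* Put $a=\sqrt{2\alpha}\le1/2$. By (2.3), $u^*=\min\{\max\{x_1,a\},1-a\}$. Let $\Sigma=\{a/4<x_1<1-a/4\}$. Direct integration gives
$$
\|f-u^*\|^2=\tfrac23a^3,\qquad\|f-u^*\|_{L^2(\Sigma)}^2=\tfrac{27}{64}\|f-u^*\|^2.
$$
Apply Theorem 3.1 with $x_0=r=1/2$ and $L=1$. For $n$ in the stated range it gives $|u^n-f|\le h^2$ on $\Sigma$, which is trivially true for $n=0$. Since $27/64>1/4$, the claim follows from (2.4). ∎

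Steep slopes have the same effect as small $\beta$. They give a lower bound for the minimum-surface problem, and also for continuation methods.

**Theorem 4.2.** *Consider Newton-type sequences with $\bar\beta=1$, and let $h$ be sufficiently small.*

(a) *Let $\alpha\in(0,1]$. There is $f\in U_h$ with $0\le f\le1$ and total variation $1$ such that, for every $\beta\in(0,1]$ and every such sequence,*
$$
E(u^n)-E(u_h)\ge\frac\alpha2\ge\frac12\big(E(u^0)-E(u_h)\big)\qquad\text{for all }n\le\frac{c\,h^{-1/3}}{\log(1/h)} .
$$

(b) *Let $\alpha=\beta=1$. There is $f\in C(\overline\Omega)\cap W^{1,1}(\Omega)$, independent of $h$, for which the minimizer $u$ of (1.1) lies in $C^2(\overline\Omega)$ and $\|\nabla(u-u_h)\|\to0$, but every such sequence satisfies*
$$
\|\nabla(u^n-u_h)\|\ge\frac{c\,h^{-1/3}}{\log(1/h)}\qquad\text{for all }n\le\frac{c\,h^{-1/3}}{\log^3(1/h)} .
$$

*Proof.* (a) Let $a=h\lceil h^{-1/3}\rceil$ and $f=(x_1-1+a)_+/a$. Then (3.3) holds with $r=a/2$ and $L=1/a$, and $\ell\le4h$. For $n$ in the stated range, Theorem 3.1 gives $|\nabla u^n|\ge1/a-h^2$ on a slab of width $3a/4$. Hence
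$$
E(u^n)\ge\alpha\sqrt\beta+\tfrac34\alpha-Ca.
$$
On the other hand,
$$
\alpha\sqrt\beta\le E(u_h)\le E(0)=\alpha\sqrt\beta+a/6,\qquad E(u^0)\le\alpha\sqrt\beta+\alpha .
$$
The claim follows since $a\to0$.

(b) Let $f$ be the sum over $j\ge2$ of the symmetric tent functions of $x_1$ with support $[2\cdot2^{-j},4\cdot2^{-j}]$ and height $j^{-2}$. Then $f$ is continuous, lies in $W^{1,1}$, and satisfies $0\le f\le1/4$.

To find $u$, consider the one-dimensional problem in which $\sigma$ is replaced by its $C^1$ extension $\hat\sigma$ that is affine outside $[-1,1]$. This problem is uniformly convex on $H^1$. Comparison with zero shows that its minimizer satisfies $\|u-f\|\le\|f\|\le1/4$. Therefore
$$
\hat\sigma(u'(x))=\int_0^x(u-f)
$$
is a $C^1$ function bounded by $1/4<\sigma(1)$. So $u\in C^2$, and it solves the original Euler–Lagrange equation with natural boundary conditions. By convexity it minimizes (1.1) on $\Omega$.

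Since $\nabla u$ is bounded, $e=u_h-u$ satisfies
$$
c\int_\Omega\min\{|\nabla e|^2,|\nabla e|\}\le E(u_h)-E(u)\le E(I_hu)-E(u)\le Ch^2 .
$$
As $\nabla u_h$ is piecewise constant and $d\le3$, this gives $\|\nabla e\|_\infty\le C/h$, and then $\|\nabla e\|^2\le Ch$.

The $j$-th tent has slope $L_j=2^j/j^2$. Take the least $j$ with $L_j\ge h^{-2/3}$. Then $L_j\le2h^{-2/3}$, $j\le C\log(1/h)$ and $\ell\le2h$. The rising side of this tent has width
$$
2^{-j}=\frac1{j^2L_j}\ge\frac{c\,h^{2/3}}{\log^2(1/h)} .
$$
For $n$ in the stated range, Theorem 3.1 applies on its middle half. Thus
$$
\|\nabla u^n\|^2\ge cL_j^22^{-j}=cL_j/j^2\ge c\,h^{-2/3}/\log^2(1/h),
$$
while $\|\nabla u_h\|\le C$. ∎

**Remark 4.1.** In (b) the initial $H^1$ error is $O(1/h)$. A linear rate independent of $h$ would bring it below one in $O(\log(1/h))$ steps. So the mesh independence known for Newton's method near a regular solution [1] cannot be extended to this initial guess by damping, or by continuation within $(0,1]^2$.

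## 5. A lower bound for every smooth signal

From now on $d=1$ and $f\in C^1[0,1]$. We return to (2.1) with $\theta_n\in[0,1]$ and put
$$
\ell=h+\sqrt\beta,\qquad\gamma=h^2/(6\alpha).
$$
Constants may depend on $f$ and $\alpha$.

Slopes of functions in $U_h$ are regarded as vectors indexed by the cells, whose midpoints are $m_1,\dots,m_N$. Let $f_h$ be the $L^2$ projection of $f$ onto $U_h$, and let $g=f_h'$. Diagonal dominance of the mass matrix gives $\|f_h-I_hf\|_\infty\le3\|f-I_hf\|_\infty=o(h)$. Hence $g\to f'$ uniformly.

A *grid function* $\xi$ consists of cell values $\xi_i$ and a boundary value $\xi_\partial$. We identify it with the piecewise linear function that equals $\xi_i$ at $m_i$ and $\xi_\partial$ at $0$ and $1$. Set
$$
(\Delta_h\xi)_i=h^{-2}(\xi_{i+1}-2\xi_i+\xi_{i-1}),\qquad\xi_0=2\xi_\partial-\xi_1,\quad\xi_{N+1}=2\xi_\partial-\xi_N .
$$
Thus $h(\Delta_h\xi)_i$ is the jump of $\xi'$ at $m_i$.

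Let $z\in U_h$ have mean zero, let $\mu$ be a cell vector, and put $\xi=\mu-\gamma z'$ with $\xi_\partial=0$. Then
$$
\langle z,v\rangle+\alpha\langle\mu,v'\rangle=0\quad\forall v\in U_h\qquad\Longleftrightarrow\qquad\alpha\Delta_h\xi=z'. \tag{5.1}
$$
Indeed, $\langle z,v\rangle$ equals its trapezoidal approximation minus $\frac{h^2}6\langle z',v'\rangle$. The left statement therefore says that $z=\alpha\xi'$ at all nodes $jh$. The right statement says the same up to a constant, and that constant vanishes because $z$ and $\xi'$ have mean zero. In particular, (5.1) implies
$$
\|\xi\|_\infty\le\|z\|_\infty/\alpha. \tag{5.2}
$$

Let $p$ be the slope of $u^n$, and let $q$ be the slope of $u^n+\delta u^n$. By (2.2) and (5.1),
$$
\alpha\Delta_h\xi=q-g,\qquad\xi=\mu-\gamma(q-g),\qquad\xi_\partial=0, \tag{5.3}
$$
where
$$
\mu=\sigma(p)+\sigma'(p)(q-p)=\sigma(p)^3+\sigma'(p)q,\qquad\sigma'(p)=\beta/|p|_\beta^3. \tag{5.4}
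$$

**Lemma 5.1 (A bound for arbitrary iterates).** *For every $p$ and every cell $i$, we have $(h^2+\sigma'(p_i))|q_i|\le C$.*

*Proof.* Let $\alpha\Delta_hF=g$ with $F_\partial=0$. By (5.2), $\|F\|_\infty\le C$. Put $Y=\xi+F$, so that $\alpha\Delta_hY=q$. By (5.3),
$$
\mu_i=\xi_i+\tfrac{h^2}6(\Delta_h\xi)_i=\tfrac16(\xi_{i-1}+4\xi_i+\xi_{i+1}).
$$
Choose $i$ where $|Y_i|$ is largest. We assume $Y_i\ge0$, the other case being symmetric. Then $q_i\le0$, so $\mu_i\le1$ by (5.4). The last display gives $\mu_i\ge Y_i/3-\|F\|_\infty$. Hence $Y$, $\xi$ and $\mu$ are bounded. The identity $q=\alpha\Delta_hY$ now bounds $h^2|q|$, and (5.4) bounds $\sigma'(p)|q|$. ∎

**Lemma 5.2 (Local behavior of a full step).** *Let $0<a\le b$ and $\ell\le1/2$. There are $K\ge1$ and $\eta_0\in(0,a/2]$, depending only on $a,b,f,\alpha$, with the following property. Let $\bar p,\bar g\in[a,b]$, let $J\subset(0,1)$ be an interval, and suppose that*
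$$
|p_i-\bar p|\le\eta\le\eta_0,\qquad|g_i-\bar g|\le\delta\le1\qquad\text{for }m_i\in J .
$$
*Then*
$$
|q_i-\bar g|\le K\big(\delta+\ell+|\bar p-\bar g|\eta+\eta^2\big)
$$
*for all $m_i\in J$ at distance at least $K\ell\log(1/\ell)$ from the ends of $J$.*

*Proof.* Let $i_0,\dots,i_1$ be the cells with midpoint in $J$. Put $y=q-g$ and $\omega=\delta+|\bar p-\bar g|\eta+\eta^2$. On $[a/2,2b]$ we have $\sigma'\asymp\beta$ and $|\sigma''|\le C\beta$. Lemma 5.1 therefore gives $|y|\le C\ell^{-2}$ on $J$.

Write $\mu=\Theta(p,g)+\sigma'(p)y$ with $\Theta(p,g)=\sigma(p)+\sigma'(p)(g-p)$. Since $\partial_g\Theta=\sigma'(p)$ and $\partial_p\Theta=\sigma''(p)(g-p)$,
$$
|\Theta(p,g)-\Theta(\bar p,\bar g)|\le C\beta\omega\quad\text{on }J.
$$
Set $B=\alpha\sigma'(\bar p)-h^2/6$. Define
$$
\chi=\Theta(p,g)-\Theta(\bar p,\bar g)+\big(\sigma'(p)-\sigma'(\bar p)\big)y
$$
on $J$, and extend it by zero to all integer indices. Then (5.3) gives
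$$
(I-B\Delta_h)y=\alpha\Delta_h\chi\quad\text{for }i_0<i<i_1,\qquad|\chi|\le C\beta(\omega+\eta|y|). \tag{5.5}
$$

The fundamental solution of $I-B\Delta_h$ on $\mathbb Z$ is
$$
G_k=\frac{1-s}{1+s}\,s^{|k|},\qquad\frac{s}{(1-s)^2}=\frac B{h^2},\qquad\sqrt3-2<s<1 .
$$
Since $B\le C\ell^2$, we have $|s|\le e^{-2\kappa h/\ell}$ for some constant $\kappa\in(0,1]$. Summing a geometric series gives $\sum_k|G_k|e^{\kappa h|k|/\ell}\le C$.

We can estimate $\Delta_hG$ either directly or through the equation for $G$. As $B+h^2/6\ge c\beta$, this yields
$$
\sum_k|(\Delta_hG)_k|\,e^{\kappa h|k|/\ell}\le C\min\{h^{-2},|B|^{-1}\}\le C/\beta. \tag{5.6}
$$

The function $v=y-\alpha(\Delta_hG)*\chi$ is bounded by $C\ell^{-2}$ on $J$. It satisfies $(1+s^2)v_i=s(v_{i-1}+v_{i+1})$ for $i_0<i<i_1$. The maximum principle, applied to $|v|$, gives
$$
|v_i|\le C\ell^{-2}\big(|s|^{i-i_0}+|s|^{i_1-i}\big).
$$

Let $\rho_i=h\min\{i-i_0,i_1-i\}$ and $W_i=\omega+\ell^{-2}e^{-\kappa\rho_i/\ell}$. Then $W_j\le e^{\kappa h|i-j|/\ell}W_i$. Combining the bound for $v$ with (5.5) and (5.6), we obtain
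$$
\max_J\frac{|y_i|}{W_i}\le C+C\eta\max_J\frac{|y_i|}{W_i}.
$$
For small $\eta_0$ it follows that $|y_i|\le CW_i$. Finally, $W_i\le\omega+\ell$ once $\rho_i\ge3\kappa^{-1}\ell\log(1/\ell)$. ∎

A Picard step, as used in [13], maps $u$ to the solution $w\in U_h$ of
$$
\langle w-f,v\rangle+\alpha\langle w'/|u'|_\beta,v'\rangle=0\qquad\forall v\in U_h .
$$

**Theorem 5.1.** *Let $f\in C^1[0,1]$, and assume one of the following.*

(i) *$f$ is not constant, and $u^0=I_hf$.*

(ii) *$f'>0$ on $[0,1]$, and $u^0$ results from $I_hf$ by a fixed number $k$ of Picard steps.*

*Then there is $c>0$, depending only on $f$, $\alpha$ and $k$, such that for all $h,\beta\le c$ and all step lengths $\theta_n\in[0,1]$,*
$$
\|u^n-u_h\|\ge c\qquad\text{for all }n\le\frac{c}{\ell\log(1/\ell)},\qquad\ell=h+\sqrt\beta .
$$

*Proof.* We first show that the slope $p^0$ of $u^0$ converges uniformly, as $\ell\to0$, to a continuous function $P$, and that there is $x_0\in(0,1)$ such that
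$$
f'(x_0)P(x_0)>0,\qquad u^*\text{ is constant near }x_0. \tag{5.7}
$$

With $\Lambda$ from (2.3), let $(0,\bar x)$ be the largest initial interval on which $|\Lambda|<\alpha$. Then $u^*$ is constant on it. Suppose that $f$ were constant there too. Then $\bar x<1$, and by symmetry we may take $\Lambda(\bar x)=\alpha$. Hence $u^*-f=\alpha/\bar x>0$ on $(0,\bar x)$. Near $\bar x$ the function $u^*$ is nondecreasing and $f$ is continuous, so $\Lambda$ would go on to exceed $\alpha$. This contradiction gives $x_0\in(0,\bar x)$ with $f'(x_0)\ne0$. In case (i), $P=f'$ and (5.7) follows.

In case (ii), suppose that the slopes $p$ converge uniformly to a continuous $P$ that is positive in $(0,1)$. The slope $q$ after one Picard step satisfies (5.3) with $\mu=q/|p|_\beta$. With $D=|p|_\beta/(1-\gamma|p|_\beta)$, this reads
$$
q=D(\xi-\gamma g),\qquad-\alpha\Delta_h\xi+D\xi=(1+\gamma D)g .
$$
The maximum principle bounds $\xi$, and hence $\Delta_h\xi$. So the functions $\xi$ are uniformly Lipschitz. Every limit is the solution $X$ of $-\alpha X''+PX=f'$ with $X(0)=X(1)=0$, which is positive in $(0,1)$. Thus $q\to PX$ uniformly, and induction on $k$ gives (5.7).

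After a change of sign we may assume that $\bar g=f'(x_0)$ and $P(x_0)$ are positive. Let $a$ and $b$ be their minimum and maximum, and take $K,\eta_0$ from Lemma 5.2. Choose $\delta>0$ with
$$
4K\delta e^{Kb}\le\min\{\eta_0,1/(2K)\}.
$$
Then choose an interval $J$ around $x_0$ on which $u^*$ is constant and on which, for all small $\ell\le\delta$,
$$
|g-\bar g|\le\delta,\qquad|p^0-P(x_0)|\le\delta .
$$

Let $J_n$ be $J$ shortened by $nK\ell\log(1/\ell)$ at each end, and define
$$
t_n=\prod_{j<n}(1-\theta_j),\qquad\bar p_n=\bar g+t_n\big(P(x_0)-\bar g\big),\qquad\hat\eta_n=\max\Big\{4K\delta,\ \max_{m_i\in J_n}|p_i^n-\bar p_n|\Big\}.
$$
We have $p^{n+1}-\bar p_{n+1}=(1-\theta_n)(p^n-\bar p_n)+\theta_n(q-\bar g)$. As long as $\hat\eta_n\le\min\{\eta_0,1/(2K)\}$, Lemma 5.2 bounds this on $J_{n+1}$ by
$$
(1-\theta_n)\hat\eta_n+\theta_nK\big(2\delta+bt_n\hat\eta_n+\hat\eta_n^2\big)\le(1+Kb\,\theta_nt_n)\hat\eta_n .
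$$
Whatever the step lengths are, $\sum_n\theta_nt_n=\sum_n(t_n-t_{n+1})\le1$. By induction, $\hat\eta_n\le4K\delta e^{Kb}\le a/2$ whenever $J_n$ contains a midpoint.

For $n$ in the stated range, $u^n$ therefore has slope at least $a/2$ on the middle third of $J$. Its $L^2$ distance from the constants on that interval is bounded below. Since $u^*$ is constant there, (2.4) finishes the proof. ∎

**Remark 5.1.** The initial guess $u^0=0$ is not uniform either, although we obtain only a weak bound. Put $X_n=\max_i|p_i^n|_\beta/\sqrt\beta$. Then $X_0=1$, and Lemma 5.1 gives $X_{n+1}\le CX_n^3$. Hence $|p^n|\le\beta^{1/4}$ for $n\le\log_3\log(1/\beta)-C$. If $u^*$ is not constant and $h,\beta$ are small, the error stays above a fixed constant for that many steps.

## 6. A damping that attains the bound

Let $f\in C^2[0,1]$ with $f'>0$, and let $u^0=I_hf$. We assume $h\le c_0\sqrt\beta$, where $c_0$ is small and depends only on $f$ and $\alpha$. Then $a\le g,p^0\le b$ with fixed $a,b>0$. On each cell put
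$$
\tilde\sigma(p)=\sigma(p)-\gamma(p-g).
$$

We use an auxiliary grid function $\lambda$, which plays the role of a scaled multiplier. Define $\lambda^0$ by
$$
\lambda^0_\partial=\sigma(2b),\qquad\alpha\Delta_h\lambda^0=p^0-g .
$$
Since $\|I_hf-f_h\|_\infty\le Ch^2$, (5.2) gives $|\lambda^0-\sigma(2b)|\le Ch^2$. We have $\sigma'\ge c\beta$ on $[0,4b]$ and $1-\sigma(3b)\ge c\beta$. We can therefore fix $c_0$ so that
$$
\tfrac12\sigma'\le\tilde\sigma'\le\sigma'\ \text{ on }[0,4b],\qquad\tilde\sigma(b)\le\lambda^0\le\tilde\sigma(3b)\le\sigma(3b),\qquad6b\gamma\le1-\sigma(3b). \tag{6.1}
$$

We drop the step index and mark the next iterate by a plus sign. With $\xi$ from (5.3), set $\lambda^+=(1-\theta)\lambda+\theta\xi$. This preserves the relation $\alpha\Delta_h\lambda=p-g$. Write
$$
z=\lambda-\xi,\qquad\zeta=1-\lambda,\qquad t=\lambda_\partial,\qquad\tau=1-t,\qquad R=\lambda-\tilde\sigma(p),\qquad V=1/\tilde\sigma'(p).
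$$
Equations (5.3) and (5.4) say that $\xi=\tilde\sigma(p)+(q-p)/V$. Consequently
$$
-\alpha\Delta_hz+Vz=VR,\qquad z_\partial=t,\qquad p^+=p+\theta V(R-z),\qquad\zeta^+=\zeta+\theta z. \tag{6.2}
$$

As in short-step interior-point methods, we limit the relative change of the slack $\zeta$. For a small constant $\kappa>0$, the step length is
$$
\theta=\kappa\min\big\{1,\ \min_i\zeta_i/z_i\big\}. \tag{6.3}
$$
By (6.1), $0\le R^0\le\sigma(3b)-\sigma(a)\le C\beta$ and $\zeta^0\ge c\beta$. Hence there is a constant $A\ge1$ such that the initial state satisfies
$$
0\le p\le3b,\qquad0\le\lambda\le\lambda^0,\qquad0\le R\le A\zeta. \tag{6.4}
$$

Whenever (6.4) holds, we have $\zeta\ge1-\sigma(3b)$, and (6.1) gives $1-\sigma(p)=\zeta+R-\gamma(p-g)\asymp\zeta$. Also $1-\sigma(p)\asymp\beta/|p|_\beta^2$ for $p\ge0$. Therefore
$$
c\beta\le\zeta\le1,\qquad V\asymp\sqrt\beta\,\zeta^{-3/2},\qquad V\zeta\asymp|p|_\beta\le C,\qquad|\Delta_h\zeta|\le C. \tag{6.5}
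$$

**Lemma 6.1 (Invariance and contraction).** *If $\kappa$ is small enough, the step (6.3) preserves (6.4). Moreover $0\le z\le1$, and $M=\max\{t,\max_iR_i\}$ satisfies $M^+\le(1-\theta/2)M$.*

*Proof.* The maximum principle for (6.2) gives $0\le z\le M$. Since $\tilde\sigma$ is concave on $[0,\infty)$,
$$
-\alpha\Delta_h\xi+V\xi=g+V\tilde\sigma(p)-p\ge g+V\tilde\sigma(0)=(1+\gamma V)g .
$$
Hence $\xi\ge0$. This gives $z\le\lambda\le1$ and $0\le\lambda^+\le\lambda$. The diagonal entries of $-\alpha\Delta_h$ are at most $3\alpha/h^2=1/(2\gamma)$. So the same inequality yields the stronger bound $\xi\ge\gamma g=\tilde\sigma(0)$.

By (6.2)–(6.5),
$$
|p^+-p|\le\theta V(z+R)\le C\kappa|p|_\beta. \tag{6.6}
$$
For small $\kappa$ this gives $p^+\le4b$, and it gives $p^+\ge0$ on cells where $p\ge\sqrt\beta$. On the other cells $V\le C\sqrt\beta$, and
$$
p^+=p+\theta V\big(\xi-\tilde\sigma(p)\big)\ge p-\theta V\big(\tilde\sigma(p)-\tilde\sigma(0)\big)\ge(1-C\theta)p\ge0 .
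$$

Next,
$$
R^+=(1-\theta)R+Q,\qquad Q=\sigma(p)+\sigma'(p)(p^+-p)-\sigma(p^+).
$$
Concavity gives $Q\ge0$. From $|\sigma''(p)|\le3\sigma'(p)/|p|_\beta$, (6.6) and $\sigma'(p)V\le2$, we get
$$
Q\le C\sigma'(p)\frac{|p^+-p|^2}{|p|_\beta}\le C\kappa\,\theta(z+R)\le\tfrac14\theta(z+R).
$$
It follows that
$$
0\le R^+\le R+\theta z\le A\zeta^+,\qquad R^+\le(1-\theta/2)M .
$$
Also $t^+=(1-\theta)t$. Finally $\tilde\sigma(p^+)\le\lambda^+\le\lambda^0\le\tilde\sigma(3b)$, and $\tilde\sigma$ is increasing on $[0,4b]$. Thus $p^+\le3b$. ∎

**Lemma 6.2 (Size of the step).** *Under (6.4) we have $z\le C\zeta/\sqrt{\beta\tau}$, and hence $\theta\ge c\sqrt{\beta\tau}$.*

*Proof.* By (6.5), $h\le C\sqrt\zeta$ everywhere, and $\zeta'$ changes by at most $C(x+h)$ over a distance $x$. Thus
$$
|\zeta(x)-\tau-\zeta'(0)x|\le Cx(x+h).
$$
Taking $x=\sqrt\tau$ and using $\zeta\ge0$ gives $\zeta'(0)\ge-C\sqrt\tau$. Hence $\zeta\ge\tau/2$ on $[0,c_1\sqrt\tau]$ for some constant $c_1\in(0,1]$. The same holds at the other end.

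On these two intervals $V\le C/\tau$. Since $0\le z\le1$ and $VR\le C$, (6.2) gives $|\Delta_hz|\le C/\tau$ there. The mean slope of $z$ on each interval is at most $C\tau^{-1/2}$ in modulus. Therefore $|z'(0)|+|z'(1)|\le C\tau^{-1/2}$.

Summing (6.2) over all cells, we obtain
$$
h\sum_iV_iz_i=h\sum_iV_iR_i+\alpha\big(z'(1)-z'(0)\big)\le C\tau^{-1/2}. \tag{6.7}
$$
It follows that $h\sum_i|(\Delta_hz)_i|\le C\tau^{-1/2}$, and so $\|z'\|_\infty\le C\tau^{-1/2}$.

Fix a cell $i$ and let $s=\zeta_i$. If $s\ge\tau/2$, the claim follows from $z\le1$ and $\tau\ge c\beta$. Otherwise $m_i$ is at distance more than $c_1\sqrt s$ from both ends.

The two one-sided directional derivatives of $\zeta$ at $m_i$ sum to $h(\Delta_h\zeta)_i$, so one of them is at most $Ch$. In that direction $\zeta\le Cs$ over a distance $c_1\sqrt s$. This interval contains at least $c_1\sqrt s/h$ midpoints, and $V\ge c\sqrt\beta s^{-3/2}$ at each of them. By (6.7), one of them has $z\le Cs/\sqrt{\beta\tau}$. The bound on $z'$ and $s\ge c\beta$ now give
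$$
z_i\le C\tau^{-1/2}\big(s/\sqrt\beta+\sqrt s\big)\le Cs/\sqrt{\beta\tau}.\qquad∎
$$

**Theorem 6.1.** *Let $f\in C^2[0,1]$ with $f'>0$, let $u^0=I_hf$, and let $h\le c_0\sqrt\beta$. With the step lengths (6.3),*
$$
\|u^n-u_h\|\le Ce^{-c\sqrt\beta\,n}\qquad\text{for all }n\ge0\text{ and }\beta\in(0,1].
$$
*Let $n_*(\varepsilon)$ be the least number of steps in which any step lengths in $[0,1]$ achieve $\|u^n-u_h\|\le\varepsilon$. Then, for all sufficiently small $\varepsilon$ and $\beta$,*
$$
\frac{c\,\beta^{-1/2}}{\log(1/\beta)}\le n_*(\varepsilon)\le C\,\beta^{-1/2}\log(1/\varepsilon).
$$
*All constants depend only on $f$ and $\alpha$.*

*Proof.* While $\tau\le1/2$, Lemma 6.2 gives $\tau^+=\tau+\theta t\ge\tau+c\sqrt{\beta\tau}$. Since $\tau\ge c\beta$, this implies $\sqrt{\tau^+}\ge\sqrt\tau+c\sqrt\beta$. After $C\beta^{-1/2}$ steps we thus have $\tau\ge1/2$, and from then on $\theta\ge c\sqrt\beta$. As $M_0\le1$, Lemma 6.1 yields
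$$
M_n\le Ce^{-c\sqrt\beta\,n}.
$$

Let $\bar e_n$ be the mean of $u^n-f$. Like $t$, it is multiplied by $1-\theta$ in each step, so $|\bar e_n|\le CM_n$. Apply (5.1) to $u^n-f_h-\bar e_n$ and the grid function $\lambda-t$. Since $\lambda-t+\gamma(p-g)=\sigma(p)+R-t$, we obtain
$$
\langle E'(u^n),v\rangle=\langle\bar e_n,v\rangle+\alpha\langle t-R,v'\rangle\qquad\forall v\in U_h .
$$
Take $v=u^n-u_h$. This function is bounded in $W^{1,1}$, by (6.4) and $E(u_h)\le E(0)$. Strong convexity gives
$$
\|u^n-u_h\|^2\le\langle E'(u^n),u^n-u_h\rangle\le CM_n .
$$
This proves the rate and the upper bound for $n_*$. The lower bound is Theorem 5.1, because $\ell\asymp\sqrt\beta$ here. ∎

**Remark 6.1.** If the $L^2$ products are evaluated by the trapezoidal rule, then $\gamma=0$ and $g=p^0$, and Lemma 6.1 holds for every $h$. Each step either has $\theta=\kappa$ or multiplies some $\zeta_i$ by $1+\kappa$. The $\zeta_i$ are nondecreasing and lie in $[c\beta,1]$, so the second case occurs at most $Ch^{-1}\log(2/\beta)$ times. For that scheme the residual $M$ therefore falls below any fixed tolerance in $O(h^{-1}\log(2/\beta))$ steps. We have not proved the analogous bound for the consistent mass matrix when $h\gg\sqrt\beta$.

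## 7. Conclusions

The uniform bounds of [13] for the linear systems do not extend to the Newton iteration that generates them. Started from the data, this iteration needs a number of steps that grows polynomially as $h$ and $\beta$ tend to zero, whatever damping is used. For $C^2$ signals with positive slope and $h\le c_0\sqrt\beta$, the optimal order is $\beta^{-1/2}$ up to one logarithm. For suitable bounded images, a mesh dependence of order $h^{-1/3}$, up to logarithms, remains for the minimum-surface problem and under continuation in $(0,1]^2$.

For the zero initial guess we have only the doubly logarithmic bound of Remark 5.1. Our lower bounds do not cover methods that change the linearization, such as those in [3, 4].
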